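\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}

\title{Entropy Bounds on the Maximum Deviations in Sequential Prediction:\\ A Proof by a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the lower bounds of Fang and Zhu on the support length and the maximum deviation of a prediction error. The bounds and their equality conditions are read off from one identity. The only inequality needed is that $\log s$ has the sign of $s-1$. In the asymptotic case, the identity also yields a precise form of the statement that the bounds are attained exactly when the error becomes white and uniform.
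\end{abstract}

\section{Introduction}

A predictor that runs inside a physical system is often judged by its largest possible error. It is then useful to know how small this error can be made by any algorithm. Fang and Zhu \cite{FZ19} gave a limit in terms of conditional entropy. If $\bx$ is estimated from data $\by$, then the error $\be=\bx-f(\by)$ satisfies
\[
|\supp(\be)|\geq 2^{h(\bx|\by)},\qquad \Dmax(\be)\geq 2^{h(\bx|\by)-1},
\]
with equality exactly when $\be$ is uniform and independent of $\by$. Sequential prediction is the case in which $\by$ is the past of the sequence.

Their proof follows the pattern of the estimation counterpart to Fano's inequality \cite[Ch.~8]{CT06}:
\begin{equation}\label{chain}
h(\bx|\by)=h(\be|\by)=h(\be)-I(\be;\by)\leq h(\be)\leq\log|\supp(\be)|.
\end{equation}
The two inequalities, each with its equality case, are imported from information theory. The later extensions to $\mathcal{L}_p$ norms \cite{FZcontrol,FZ20} keep this pattern. The closest other arguments concern Fano's inequality for lists and distances. They apply the maximum entropy bound conditionally on the data \cite[App.~3.E]{RS}, \cite[Prop.~1]{DW13}, or they use data processing for relative entropy \cite[Prop.~2.1]{BP15}.

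In this paper, we compute the gap in the bound directly. Given $\by$, the variable $\bx$ lies in a translate of a fixed set, and the gap is the integral over that translate of a visibly nonnegative function. No property of entropy beyond its definition is used. The set is arbitrary, so one computation covers both the support length and the maximum deviation.

The device that makes the integrand nonnegative is to add a term of integral zero. It is classical and goes back at least to Gibbs \cite[Ch.~XI]{Gibbs}. Viewing an entropy gap as a relative entropy is also standard \cite{CT06,PW}. Our contribution is to apply this device once, to the conditional density of $\bx$, in place of all of \eqref{chain}.

Section~2 fixes notation. Section~3 proves the bounds for estimation and compares the proof with earlier ones. Section~4 treats prediction, and Section~5 concludes.

\section{Preliminaries}

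Random quantities are written in boldface, and $\bx_{0,\ldots,k}$ stands for $(\bx_0,\ldots,\bx_k)$. Logarithms are to base $2$, with $0\log 0=0$. Sets and functions are measurable, and $|S|$ is the length (Lebesgue measure) of $S\subseteq\mathbb{R}$.

As in \cite{FZ19}, the variable to be estimated is real and continuous. Given the data $\by$, it has a density $p(t|\by)$, and
\[
h(\bx|\by)=-\E\int p(t|\by)\log p(t|\by)\dd t .
\]
The data may take values in any measurable space. (When no conditional density exists, the usual convention $h(\bx|\by)=-\infty$ makes the bounds trivial.)

The support $\supp(\be)$ is the smallest closed set that contains $\be$ almost surely. The maximum deviation is
\[
\Dmax(\be)=\max_{t\in\supp(\be)}|t-\E\be|,
\]
taken to be infinite if the support is unbounded. A lower bound on an infinite quantity needs no proof, so the proofs and the equality conditions concern finite lengths and deviations.

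We need one fact from calculus.

\begin{lemma}\label{sign}
For $u\geq0$, let
\[
\varphi(u)=\int_1^u\log s\dd s=u\log u-\frac{u-1}{\ln 2}.
\]
Then $\varphi(1)=0$, and $\varphi(u)>0$ for $u\neq1$.
\end{lemma}

{\it Proof.} The integrand is positive for $s>1$ and negative for $0<s<1$. \hfill$\square$

\section{Bounds for Estimation}

We begin with the main theorem, stated for any set that contains the error.

\begin{theorem}\label{main}
Suppose that the error $\be=\bx-f(\by)$ lies almost surely in a set $S$ of finite length $L$. Then
\[
L\geq 2^{h(\bx|\by)},
\]
with equality if and only if $\be$ is uniform on $S$ and independent of $\by$.
\end{theorem}

{\it Proof.}
Almost surely, the density $p=p(\cdot|\by)$ has all its mass on the translate $A=S+f(\by)$, which has length $L$. Thus $L>0$ and $\int_A(p-1/L)\dd t=0$, so
\begin{equation}\label{identity}
\log L-h(\bx|\by)=\E\int_A p\log(Lp)\dd t=\frac1L\,\E\int_A\varphi(Lp)\dd t .
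\end{equation}
By Lemma~\ref{sign}, the right side is nonnegative, and it vanishes if and only if, almost surely, $p=1/L$ almost everywhere on $A$. This says that the conditional law of $\be$ is the uniform law on $S$ for almost every value of $\by$. Equivalently, $\be$ is uniform on $S$ and independent of $\by$.
\hfill$\square$

\medskip
No finiteness of entropy is assumed. The integrands in \eqref{identity} differ from the nonnegative function $\varphi(Lp)/L$ by integrable terms, so the identity holds in $[0,\infty]$.

Now take $\bx=\bx_k$, $\by=\by_{0,\ldots,k}$, $\widehat{\bx}_k=f_k(\by_{0,\ldots,k})$ and $S=\supp(\bx_k-\widehat{\bx}_k)$. We obtain
\[
|\supp(\bx_k-\widehat{\bx}_k)|\geq 2^{h(\bx_k|\by_{0,\ldots,k})}
\]
together with its equality condition. This is \cite[Theorem~1]{FZ19}.

There, independence is written as $I(\be;\by)=0$. The two wordings agree, again by Lemma~\ref{sign}. Indeed, if a probability law has density $r$ with respect to a probability law $Q$, then its relative entropy from $Q$ is
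\begin{equation}\label{relative}
\int r\log r\dd Q=\int\varphi(r)\dd Q,
\end{equation}
which is zero exactly when the laws coincide. By definition, $I(\be;\by)$ is this quantity for the joint law and the product of the marginals.

\subsection{Maximum deviations in estimation}

The bound on the deviation is the case in which $S$ is an interval.

\begin{theorem}\label{deviation}
The error $\be=\bx-f(\by)$ satisfies
\[
\Dmax(\be)\geq 2^{h(\bx|\by)-1},
\]
with equality if and only if $\be$ is uniform on an interval and independent of $\by$.
\end{theorem}

{\it Proof.}
Apply Theorem~\ref{main} to $S=[\E\be-\Dmax(\be),\,\E\be+\Dmax(\be)]$. If $\be$ is uniform on some interval, then that interval is $S$, up to endpoints.
\hfill$\square$

\medskip
This is \cite[Theorem~2]{FZ19}. The word ``uniform'' in that statement must be read as ``uniform on an interval'', as it is in \cite[Corollary~4]{FZcontrol}. Uniformity on the support is not enough. For example, let $\bx$ be uniform on $[-2,-1]\cup[1,2]$ and independent of $\by$, and let $f=0$. The deviation is then $2$, while the bound is $1$.

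\subsection{Simplicity of the proof}

The argument \eqref{chain} is short because it quotes four results: shift invariance of conditional entropy, the decomposition $h(\be)=h(\be|\by)+I(\be;\by)$, nonnegativity of mutual information, and the maximum entropy property of the uniform law. Written out, it needs two convexity arguments and two equality analyses. The passage to $\Dmax$ in \cite{FZ19} adds a third inequality and a third equality analysis. Conditioning first, as in \cite{RS,DW13}, saves one convexity argument. It still quotes the maximum entropy property, which is Theorem~\ref{main} for constant $\by$.

The proof of Theorem~\ref{main} quotes none of these results, nor Jensen's inequality, nor data processing. It never forms the marginal density or the entropy of the error. Uniformity and independence come out together, as the single condition $Lp=1$.

Moreover, the one inequality that it uses is already contained in the theorem. Fix $u>0$ and $0<\varepsilon<1$, and take $\by$ constant. Let $\bx$ have density $u$ on an interval of length $\varepsilon/u$, and density $1$ on an adjacent interval of length $1-\varepsilon$. The support bound reads
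\[
1-\varepsilon+\varepsilon/u\geq u^{-\varepsilon}.
\]
To first order as $\varepsilon\to0$, this gives $1/u-1\geq-\ln u$, which is $\varphi(u)\geq0$.

\section{Bounds for Prediction}

Let $\{\bx_k\}$ be a real process, and fix a horizon $m\geq1$. An $m$-step predictor has the form $\widehat{\bx}_k=f_k(\bx_{0,\ldots,k-m})$, and is a constant for $k<m$. Write
\[
\be_k=\bx_k-\widehat{\bx}_k,\qquad h_k=h(\bx_k|\bx_{0,\ldots,k-m}).
\]
The next statement comprises Theorems 3, 4 and 5 of \cite{FZ19}.

\begin{theorem}\label{prediction}
Every $m$-step predictor satisfies
\[
|\supp(\be_k)|\geq2^{h_k},\qquad \Dmax(\be_k)\geq 2^{h_k-1}.
\]
The first bound is attained if and only if $\be_k$ is uniform on its support and independent of $\bx_{0,\ldots,k-m}$. The second is attained if and only if, in addition, that support is an interval.
\end{theorem}

{\it Proof.} Put $\bx=\bx_k$ and $\by=\bx_{0,\ldots,k-m}$ in Theorems~\ref{main} and~\ref{deviation}. \hfill$\square$

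\subsection{The asymptotic case}

We treat both bounds at once. For the first, let $S_k=\supp(\be_k)$. For the second, let $S_k$ be the interval with center $\E\be_k$ and radius $\Dmax(\be_k)$. In either case set $L_k=|S_k|$. When $L_k$ is finite, define
\[
U_k=\log L_k-h(\be_k),\qquad I_k=I(\be_k;\be_{0,\ldots,k-m}).
\]
Thus $U_k$ is the relative entropy of the law of $\be_k$ from the uniform law on $S_k$. To express the limit in terms of whiteness and uniformity, we split the gap \eqref{identity} into these two parts. The passage from past data to past errors is that of \cite[Proposition~1]{FZ19}.

\begin{proposition}\label{split}
If $L_k$ is finite, then $U_k,I_k\in[0,\infty]$ and $\log L_k-h_k=U_k+I_k$.
\end{proposition}

{\it Proof.}
Let $\by=\bx_{0,\ldots,k-m}$. The recursion $\bx_j=\be_j+f_j(\bx_{0,\ldots,j-m})$ shows that $\by$ and $\be_{0,\ldots,k-m}$ are functions of each other. Hence $I_k=I(\be_k;\by)$. Let $q(t|\by)=p(t+f_k(\by)|\by)$ and $g(t)=\E\,q(t|\by)$ be the conditional and marginal densities of $\be_k$. Almost surely,
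\[
\log\bigl(L_k\,p(\bx_k|\by)\bigr)=\log\bigl(L_k\,g(\be_k)\bigr)+\log\frac{q(\be_k|\by)}{g(\be_k)} .
\]
The two terms on the right have expectations $U_k$ and $I_k$. These are relative entropies, so they exist in $[0,\infty]$ by \eqref{relative}. Taking expectations proves the claim.
\hfill$\square$

\medskip
No mode of convergence to the uniform law is specified in \cite{FZ19}, so we fix one. We call the error \emph{asymptotically uniform} if $L_k$ is eventually finite and $U_k\to0$. For $m=1$ we call it \emph{asymptotically white} if $I_k\to0$, which is the condition used in \cite{FZ20}. For general $m$, the condition $I_k\to0$ expresses that the error is asymptotically colored only up to order $m-1$.

\begin{corollary}\label{asymptotic}
Every $m$-step predictor satisfies
\begin{equation}\label{liminf}
\liminf_{k\to\infty}L_k\geq\liminf_{k\to\infty}2^{h_k}.
\end{equation}
If $L_k$ is eventually finite, then $L_k2^{-h_k}\to1$ if and only if $U_k\to0$ and $I_k\to0$. In that case \eqref{liminf} is an equality.
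\end{corollary}

{\it Proof.} Theorem~\ref{prediction} gives \eqref{liminf}. The rest follows from $L_k2^{-h_k}=2^{U_k+I_k}$ and $U_k,I_k\geq0$. \hfill$\square$

\subsection{Stationary sequences and the uniformizing-whitening principle}

Let $m=1$. In \cite[Corollary~2]{FZ19}, asymptotic stationarity is used only through the convergence of $h_k$ to the entropy rate $h_\infty(\bx)$. We take this convergence as the hypothesis. The equivalence below is the principle stated without proof in \cite[Section~4.3]{FZ19}.

\begin{corollary}\label{principle}
If $h_k\to h_\infty(\bx)$, then $\liminf_{k\to\infty}L_k\geq2^{h_\infty(\bx)}$. If moreover $h_\infty(\bx)$ is finite, then $L_k\to2^{h_\infty(\bx)}$ if and only if the error is asymptotically white and asymptotically uniform.
\end{corollary}

{\it Proof.} The bound is \eqref{liminf}. For finite $h_\infty(\bx)$, either side of the equivalence makes $L_k$ eventually finite, and $L_k\to2^{h_\infty(\bx)}$ is the same as $L_k2^{-h_k}\to1$. Now apply Corollary~\ref{asymptotic}. \hfill$\square$

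\medskip
Convergence of the error density to a fixed uniform density would be too weak a definition. Let the $\bx_k$ be independent. Draw $\bx_k$ uniformly from $[-2,2]$ with probability $1/(k+1)$, and uniformly from $[-1,1]$ otherwise. With $\widehat{\bx}_k=0$, the errors are white and their densities converge uniformly to the uniform density on $[-1,1]$. Yet $L_k=4$ for every $k$, while $2^{h_k}\to2$.

\section{Conclusion}

The bounds of Fang and Zhu on the support length and the maximum deviation, together with their equality conditions, follow from the identity \eqref{identity} and the sign of the logarithm. Since the identity gives the gap exactly, it also determines when the bounds are attained in the limit.

\end{document}
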